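# Fast perfect sampling from local spectral expansion

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of sampling exactly from a distribution on sets when the only evidence of rapid mixing is a local-to-global spectral argument. Such an argument bounds the relaxation time of a Markov chain by a number $T$, but supplies no coupling. We show that if the marginals of the distribution are polynomially bounded below, then $T$ times a polylogarithmic number of steps of the chain suffice, in expectation, for a perfect sample. The previous general method loses a factor of the logarithm of the number of states. As consequences, an exactly uniform basis of a rank $k$ matroid on $n$ elements can be drawn with $O(k\ln n\ln^2k)$ expected exchange steps, and exactly uniform matchings, forests and connected spanning subgraphs of any connected simple graph can be drawn in nearly linear expected time.

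*Keywords:* MCMC; Perfect simulation; Matroids; Matchings; High-dimensional expanders

## 1. The problem

Let $\pi$ be a probability distribution on a family $\Omega$ of subsets of $[n]=\{1,\ldots,n\}$, known up to its normalizing constant, and suppose that some Markov chain converges quickly to $\pi$. We want a sample whose law is exactly $\pi$, at about the cost of running the chain until it mixes.

Huber [21] achieved this for linear extensions by combining a bounding chain with coupling from the past [26]. He closed by asking whether there is a general way to pass from approximate to perfect sampling, even for chains analyzed by path coupling.

Many of the chains analyzed since then have been handled without any coupling. Instead, one bounds correlations between pairs of elements in conditional distributions of $\pi$, and a local-to-global theorem converts these bounds into a spectral gap [1,12,13,23]. This approach gave the fast approximate samplers for matroid bases [4,14] and forests [6]. For spin systems, contractive couplings of local chains also imply correlation bounds of this kind [7].

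Fast perfect samplers are known for spin systems under spatial mixing, coupling or uniqueness hypotheses [3,16,29,30]. The general result is due to Göbel, Liu, Manurangsi and Pappik [17]. They run a reversible chain until its error is exponentially small, and then remove the error by a brute-force calculation that is almost never carried out. With relaxation time $T$ this takes $O(T\ln(|\Omega|/\pi_{\min}))$ steps, where $\pi_{\min}$ is the least probability of a state. The overhead is typically of the order of the dimension of the problem. For bases of a rank $k$ matroid their bound is $O(k^2\ln n)$ steps, although the chain mixes in $O(k\ln k)$.

Our main result, Theorem 2, reduces the overhead to a polylogarithmic factor. It applies when $T$ is the bound given by the local-to-global theorem of Alev and Lau [1], or by its counterpart for downward closed families, and the marginals of $\pi$ are polynomially bounded below. It needs no coupling, monotonicity or degree bound. It gives the following expected costs, where $m$ is the number of edges.

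| Distribution | Expected cost of a perfect sample |
|---|---|
| Uniform basis of a rank $k$ matroid on $[n]$ | $O(k\ln n\ln^2k)$ exchange steps |
| Matching of a simple graph, at any fixed activity | $O(m\ln^3m)$ time |
| Uniform forest of a graph | $O(m\ln^4m)$ time |
| Uniform connected spanning subgraph of a connected graph | $O(m\ln^5m)$ time |
| Sherrington–Kirkpatrick model on $n$ spins, zero field, fixed $\beta<1/4$, typical disorder | $O(n\ln^3n)$ spin updates |

To our knowledge, no nearly linear bound was known for any of these. For example, cluster popping draws connected spanning subgraphs in time proportional to $m$ times the number of vertices [19].

The proof has three parts.

1. Every function that relaxes slowly under the chain is correlated with the presence of some small set of elements (Section 3).
2. Consequently, the transition density of the chain can be estimated in polynomial time by regression on small sets, although individual transition probabilities are exponentially small (Section 4).
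3. These estimates can be assembled into an exact correction that is almost never evaluated (Section 5).

The use of a rare, expensive correction comes from [17]. The closest relative of the first part is the work of Miao and Yin [25], who obtain log-Sobolev inequalities from low-degree approximation and use them to sample matchings approximately in nearly linear time.

## 2. The two chains

Throughout, $\Omega$ is the support of $\pi$, $X$ has law $\pi$, and inner products and norms of functions on $\Omega$ are those of $L^2(\pi)$. The chain $P$ is reversible with respect to $\pi$ and has nonnegative eigenvalues. The latter can be arranged by holding with probability $1/2$. Its Dirichlet form is $\mathcal E(f)=\langle f,(I-P)f\rangle$. Write $1_S$ for the indicator of $\{x:S\subseteq x\}$, and $\mu(S)=\Pr(S\subseteq X)$.

**Definition 1.** For $0<b\le1$, the distribution $\pi$ is *$b$-bounded* if $\mu(S)\ge b^{|S|}$ whenever $\mu(S)>0$, and $\pi(x)\ge b^n$ for all $x\in\Omega$.

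We consider two settings.

*Sets of one size.* Suppose all members of $\Omega$ have size $k\ge2$. The *down-up walk* deletes a uniformly chosen element, and then draws from $\pi$ conditioned on containing the remaining $k-1$. For matroids this is the basis exchange walk, and for spin systems it is the Glauber dynamics. Its eigenvalues are nonnegative. Denote its Dirichlet form by $\mathcal E_{\rm DU}$.

Given $S$ with $\mu(S)>0$ and $|S|=i\le k-2$, draw $X$ conditioned on $S\subseteq X$. Let $(u,v)$ be a uniform ordered pair of distinct elements of $X\setminus S$. Local spectral expansion with parameters $\gamma_i\in[0,1)$ means that, for all such $S$ and all $g:[n]\to\mathbb R$,
$$\operatorname{Cov}(g(u),g(v))\le\gamma_i\operatorname{Var}g(u).\tag{1}$$

*Downward closed families.* Suppose $n\ge2$ and every subset of a member of $\Omega$ is in $\Omega$. Adding and deleting single elements gives the form
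$$\mathcal E_{\rm AD}(f)=\sum_{x\in\Omega}\pi(x)\sum_{v\in x}(f(x)-f(x-v))^2 .$$
For $S\in\Omega$ and $0<\theta\le1$, give each $x\supseteq S$ probability proportional to $\pi(x)\theta^{|x|}$, and let $m_v$ be the probability that $v$ is present. The local hypothesis is that, for a function $\eta\ge0$, all these distributions and all real $a_v$ satisfy
$$\operatorname{Var}\Big(\sum_{v\notin S}a_v1_v\Big)\le(1+\eta(\theta))\sum_{v\notin S}m_va_v^2 .\tag{2}$$
Conditions of this form are used to analyze the field dynamics [10,12,13].

Our algorithms are given a state $x_0\in\Omega$. They can simulate $P$, and can evaluate a weight proportional to $\pi$ on any subset of $[n]$. They use uniform random numbers on $[0,1]$ and exact arithmetic. Each of these actions counts as one operation.

**Theorem 2.** *Let $\pi$ be $b$-bounded, and suppose that one of the following holds.*

(a) *The members of $\Omega$ have size $k\ge2$, condition* (1) *holds, and $\mathcal E_{\rm DU}\le\kappa\mathcal E$ with $\kappa\ge1$. Put*
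$$T=\kappa k\prod_{i=0}^{k-2}(1-\gamma_i)^{-1}.$$

(b) *$\Omega$ is downward closed, condition* (2) *holds, and $\mathcal E_{\rm AD}\le\kappa\mathcal E$ with $\kappa\ge n\ge2$. Put $k=n$ and assume*
$$T=\kappa\exp\Big(\int_0^1\frac{\eta(\theta)}{\theta}\,d\theta\Big)<\infty .$$

*Then there is an algorithm that, given $T$ and $b$, stops with probability 1 and returns a sample with law exactly $\pi$. Its expected number of steps of $P$ and other operations is*
$$O\big(T\ln(nT/b)\ln^2k\big).$$

Any known upper bound on $T$ may be used in its place.

## 3. Slow functions and small sets

The algorithm uses the hypotheses of Theorem 2 through the following property.

**Definition 3.** Let $k\ge2$ be an integer, $T\ge k$ and $N\ge8$. The chain $P$ is *$(T,N,k)$-visible* if

(i) its spectral gap is at least $1/T$, and $\pi(x)\ge N^{-k}$ for all $x\in\Omega$;

(ii) for each $d\in[k]$ there is a list of at most $N^d$ *test functions* $\varphi:\Omega\to[0,1]$ such that, for every $f$,
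$$\mathcal E(f)\le\frac dT\|f\|^2\quad\Longrightarrow\quad\sum_\varphi\langle f,\varphi\rangle^2\ge N^{-d}\|f\|^2 .\tag{3}$$

Visibility is preserved when $T$ or $N$ is increased. To establish it, we forget elements of $X$ gradually and follow the relative rate at which the conditional expectation of $f$ loses norm. The local hypotheses limit how much this rate can grow.

Klartag and Putterman [24] proved a monotonicity of this kind for log-concave measures under Gaussian convolution. Inequality (4) below is the one-step inequality behind [1,23], which Alev and Lau also use to count the large eigenvalues.

**Lemma 4.** *In case* (a) *of Theorem 2, $P$ is $(T,N,k)$-visible with $N=\max(8,n/b)$ and test functions $1_S$, $|S|=d$.*

**Proof.** Fix $f\ne0$. List $X$ in uniformly random order, and let $S_j$ be the set of its first $j$ elements. Put
$$f_j(S_j)=E[f(X)\mid S_j],\qquad a_j=E f_j(S_j)^2 .$$
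Then $a_0\le\cdots\le a_k=\|f\|^2$ and $\mathcal E_{\rm DU}(f)=a_k-a_{k-1}$. When $a_j>0$ and $j\ge1$, put $s_j=j(1-a_{j-1}/a_j)$.

Let $1\le j<k$ with $a_j>0$, and let $G$ be the average of $f_j$ over the $j$-subsets of $S_{j+1}$. Two distinct such subsets are distributed as $S_{j-1}+u$ and $S_{j-1}+v$, with $(u,v)$ as in (1). Hence
$$EG^2\le\frac{a_j}{j+1}+\frac j{j+1}\big(a_{j-1}+\gamma_{j-1}(a_j-a_{j-1})\big)=a_j\Big(1-\frac{(1-\gamma_{j-1})s_j}{j+1}\Big).\tag{4}$$
Also $a_j=E[f_{j+1}(S_{j+1})G]$, so $a_j^2\le a_{j+1}EG^2$. Combining the two inequalities gives
$$s_{j+1}\ge(1-\gamma_{j-1})s_j .$$
Since $s_k=k\mathcal E_{\rm DU}(f)/\|f\|^2$, it follows that
$$s_j\le T\mathcal E(f)/\|f\|^2\qquad\text{whenever }j\ge1\text{ and }a_j>0.\tag{5}$$

If $f$ has mean zero, the least $j$ with $a_j>0$ has $s_j=j\ge1$. So (5) gives the spectral gap. The bound $\pi(x)=\mu(x)\ge b^k$ completes (i).

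Now suppose $\mathcal E(f)\le(d/T)\|f\|^2$. By (5) and downward induction, $a_{j-1}\ge(1-d/j)a_j>0$ for every $j>d$. Multiplying these inequalities gives $a_d\ge\|f\|^2/\binom kd$. We have $\Pr(S_d=S)=\mu(S)/\binom kd$ and $f_d(S)=\langle f,1_S\rangle/\mu(S)$. Therefore
$$\sum_{|S|=d,\ \mu(S)>0}\frac{\langle f,1_S\rangle^2}{\mu(S)}\ge\|f\|^2 ,$$
and (3) follows from $\mu(S)\ge b^d$. □

**Lemma 5.** *In case* (b) *of Theorem 2, $P$ is $(T,N,n)$-visible with $N=(2n/b)^2$ and test functions $\varphi_S(x)=1_S(x)(1-n^{-2})^{|x\setminus S|}$, $|S|\le2d$.*

**Proof.** Fix $f\neq0$. Let the elements of $X$ die independently at rate 1. At time $u$ put $p=e^{-u}$ and $\theta=1-p$. The set of survivors has law
$$\nu(S)=p^{|S|}Z_S,\qquad Z_S=\sum_{x\supseteq S}\pi(x)\theta^{|x\setminus S|}.$$
Let $F(S)$ be the expectation of $f(X)$ given that the set of survivors is $S$. Both $\nu$ and $F$ are smooth in $u\ge0$.

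Write $g_v(S)=F(S+v)-F(S)$ and $h_{vw}(S)=g_v(S+w)-g_v(S)$, which is symmetric in $v,w$. Define
$$BF(S)=\sum_{v\notin S}\frac{\nu(S+v)}{\nu(S)}g_v(S),\qquad DF(S)=\sum_{v\in S}(F(S-v)-F(S)).$$
Terms involving sets outside $\Omega$ are omitted. The operator $D$ generates the death process. The identity $\partial_\theta Z_S=\sum_{v\notin S}Z_{S+v}$, and the same identity with $\pi f$ in place of $\pi$, give $\partial_uF=BF$. Put
$$V=\|F\|_\nu^2,\qquad W=\sum_{S}\sum_{v\notin S}\nu(S+v)g_v(S)^2=-\langle F,(B+D)F\rangle_\nu .$$
At $u=0$ these equal $\|f\|^2$ and $\mathcal E_{\rm AD}(f)$. Differentiation gives
$$V'=E_\nu[D(F^2)+2F\,BF]=-W.$$

Let $[\,\cdot\,]$ denote summation over $S$ and ordered pairs of distinct $v,w\notin S$, with weight $\nu(S+v+w)$ and all functions evaluated at $S$. The change in $\nu$ contributes $-W+[g_v^2-(g_v+h_{vw})^2]$ to $W'$. The change in $F$ contributes $2[g_v(g_w+h_{vw})]-2\|BF\|_\nu^2$. Thus
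$$W'=-W-[h_{vw}^2]+2[g_vg_w]-2\|BF\|_\nu^2 .$$
Next,
$$\|DF\|_\nu^2=W+[(g_v+h_{vw})(g_w+h_{vw})],\qquad\langle BF,DF\rangle_\nu=-[g_v(g_w+h_{vw})].$$
These give a Bochner identity as in [8]:
$$\|(B+D)F\|_\nu^2=W+[h_{vw}^2]-[g_vg_w]+\|BF\|_\nu^2 .$$
Therefore
$$W'=-\|(B+D)F\|_\nu^2+[g_vg_w]-\|BF\|_\nu^2 .\tag{6}$$

Given the survivors $S$, the set $X$ has the distribution in (2). If $m_{vw}$ is the probability there that $v$ and $w$ are both present, then
$$\nu(S+v)=\frac p\theta\,\nu(S)m_v,\qquad\nu(S+v+w)=\frac{p^2}{\theta^2}\,\nu(S)m_{vw}.$$
So (2) gives
$$[g_vg_w]-\|BF\|_\nu^2=\frac{p^2}{\theta^2}\sum_S\nu(S)\Big(\operatorname{Var}\Big(\sum_vg_v1_v\Big)-\sum_vm_vg_v^2\Big)\le\frac p\theta\,\eta(\theta)W .$$
By Cauchy–Schwarz, $\|(B+D)F\|_\nu^2\ge W^2/V$. Hence (6) yields
$$(W/V)'\le\frac p\theta\,\eta(\theta)\,W/V$$
as long as $V>0$. Since $p\,du=d\theta$, we get $W/V\le\xi$, where $\xi=T\mathcal E(f)/\|f\|^2$. Integrating $V'=-W$ shows that $V$ never vanishes and that
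$$V\ge p^{\xi}\|f\|^2 .\tag{7}$$

If $f$ has mean zero, then $V=O(p)$ as $p\to0$, which forces $\xi\ge1$. Together with $\pi(x)\ge b^n$, this proves (i).

For (ii), suppose $\xi\le d$ and take $p=n^{-2}$. Whatever $X$ is, more than $2d$ elements survive with probability at most $(np)^{2d+1}\le p^d/2$. By Jensen's inequality, sets of size greater than $2d$ therefore contribute at most $p^d\|f\|^2/2$ to $V$. For $S\in\Omega$ we have $F(S)=\langle f,\varphi_S\rangle/Z_S$ and $Z_S\ge\theta^n\mu(S)\ge b^{|S|}/2$. Now (7) gives
$$\tfrac12n^{-2d}\|f\|^2\le2b^{-2d}\sum_{|S|\le2d}\langle f,\varphi_S\rangle^2 .$$
This implies (3), and there are at most $(n+1)^{2d}\le N^d$ test functions. □

## 4. The transition density

In this section and the next, $P$ is $(T,N,k)$-visible by Lemma 4 or 5. We increase $N$ so that $N\ge T$. For now we also allow an independent draw from $\pi$ as an operation. In the end these draws will be recursive calls to the sampler.

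Let $h^x_t=P^t(x,\cdot)/\pi(\cdot)$. Visibility first gives a mixing bound, by the usual spectral profile argument [18].

**Lemma 6.** *There is an explicit $t_0=O(T\ln N\ln k)$ such that $\|h_{t_0}^x-1\|^2\le N^{-10}$ for every $x$.*

**Proof.** Put $z_t=\|h_t^x\|^2$. Then $z_0\le N^k$. Since the eigenvalues of $P$ are nonnegative, $z_{t+1}\le z_t-\mathcal E(h^x_t)$.

Each $\langle h_t^x,\varphi\rangle$ lies in $[0,1]$. If $z_t>N^{2d}$, the conclusion of (3) therefore fails for $h^x_t$, and so $z_{t+1}\le(1-d/T)z_t$. Thus $z_t$ falls from $N^{2(d+1)}$ to $N^{2d}$ within $\lceil2T\ln N/d\rceil$ steps. Summing over $d<k$ shows that $z_t\le N^2$ after $O(T\ln N\ln k)$ steps. By the spectral gap, another $\lceil6T\ln N\rceil$ steps bring $z_t-1$ down to $N^{-10}$. □

Write $h_x=h^x_{t_0}$, so that $\|h_x\|\le2$. Fix
$$s=\lceil16T\ln N\rceil,\qquad t=2t_0+s,\qquad Q=P^t .$$
The centered density of $Q$ is
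$$q(x,y)=\frac{Q(x,y)}{\pi(y)}-1=\langle P^sh_x,h_y\rangle-1 .$$
By Lemma 6, $|q|\le N^{-10}$.

**Lemma 7.** *Given $d\in[k]$ and $x,y\in\Omega$, one can generate, in $N^{O(d)}$ operations, a random variable in $[-1,1]$ whose mean is within $N^{-10d}$ of $q(x,y)$.*

**Proof.** Put $M=N^d$ and $\zeta=M^{-16}$. For a vector $c$ indexed by the test functions for $d$, let $\Phi c=\sum_\varphi c_\varphi\varphi$, and let $|c|$ be its Euclidean norm. Then $\|\Phi\|\le M$. Let $\Lambda$ be the orthogonal projection onto the eigenfunctions of $P$ with eigenvalue at least $1-d/T$. By (3) and the choice of $s$,
$$|\Phi^*\Lambda f|\ge\|\Lambda f\|/M\quad\text{for all }f,\qquad\|P^s(I-\Lambda)\|\le\zeta .\tag{8}$$

Let $A=\Phi^*P^s\Phi$ and $v_x=\Phi^*P^sh_x$. Their entries are expectations along the chain:
$$A_{\varphi\psi}=E_\pi[\varphi(X_0)\psi(X_s)],\qquad(v_x)_\varphi=E_x\varphi(X_{t_0+s}).$$
By Hoeffding's inequality, $M^{O(1)}$ runs give estimates $\hat A,\hat v_x,\hat v_y$ that, with probability at least $1-\zeta$, are all within $\zeta$ in operator or Euclidean norm. By solving a linear system, find the vector $c$ minimizing
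$$|\hat Ac-\hat v_x|^2+M^4\zeta^2|c|^2 .\tag{9}$$
Return $c\cdot\hat v_y-1$, truncated to $[-1,1]$.

Suppose the estimates are accurate. We first show that (9) can be made small. By the first part of (8), $\Lambda\Phi$ maps onto the range of $\Lambda$, with a right inverse of norm at most $M$. So some $c_*$ satisfies $\Lambda\Phi c_*=\Lambda h_x$ and $|c_*|\le2M$. Then
$$|Ac_*-v_x|=|\Phi^*P^s(I-\Lambda)(\Phi c_*-h_x)|\le4M^3\zeta .$$
Hence $|\hat Ac_*-\hat v_x|\le5M^3\zeta$, and (9) is at most $(6M^3\zeta)^2$ at $c_*$. The minimizer consequently satisfies
$$|c|\le6M,\qquad|Ac-v_x|\le7M^3\zeta .$$

Now consider the residual $f=P^s(\Phi c-h_x)$. We have $\Phi^*f=Ac-v_x$ and $\|(I-\Lambda)f\|\le7M^2\zeta$. Thus $|\Phi^*\Lambda f|\le14M^3\zeta$, and (8) gives $\|f\|\le15M^4\zeta$. Since
$$c\cdot v_y-1=q(x,y)+\langle f,h_y\rangle,$$
the returned value is within $31M^4\zeta$ of $q(x,y)$. Allowing for inaccurate estimates, the bias is at most $31M^4\zeta+2\zeta\le M^{-10}$. □

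## 5. Removing the bias

The estimate in Lemma 7 is still biased, and its cost grows faster than its bias shrinks. Randomized telescoping in the manner of [27] is therefore too expensive for a single copy of $Q$. It becomes cheap for a product of several copies, because their errors multiply while their costs add.

We need estimators that are small with certainty, and obtain them from the linear Bernoulli factory of Huber [22]. Given $C>1$, $\epsilon>0$ and a coin of unknown probability $p\le(1-\epsilon)/C$, that procedure produces a coin of probability exactly $Cp$ with $O(C/\epsilon)$ expected flips and operations.

**Lemma 8.** *Let $0<\epsilon\le B$. Suppose we can draw copies of a variable $Y\in[-B,B]$ with $|EY|\le\epsilon$. Then we can draw a variable in $[-4\epsilon,4\epsilon]$ with mean $EY$, using $(2B/\epsilon)^{O(1)}$ expected copies and operations.*

**Proof.** One copy of $Y$ gives a coin of probability $p=(1+z)/2$, where $z=EY/B$. If $|z|\le1/4$, apply the factory with $C=4/3$, complement the result, apply the factory with $C=3/2$, and complement again. The two applications produce probabilities at most $5/6$ and $3/4$. The final probability is $2p-1/2=(1+2z)/2$. So $z$ can be doubled at constant expected cost.

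Let $j\ge0$ be least with $2^j\epsilon/B>1/4$. Nest the doubling $j$ times, and return $\pm2^{-j}B$ according to the resulting coin. □

Let $L=\lceil\log_2k\rceil$ and $R=rL$, where $r$ is a constant chosen in the next lemma. Define the relative error after $Rt$ steps by
$$e(y)=\frac{Q^R(x_0,y)}{\pi(y)}-1 .$$

**Lemma 9.** *For every constant $c\ge1$ there is a constant $r$ with the following property. Given any $y\in\Omega$, one can generate $Z(y)\in[-\frac12,\frac12]$ with mean exactly $e(y)$, using one coin flip and at most $N^{-c}$ further operations in expectation.*

**Proof.** Identify a function $a(x,x')$ with the operator $f\mapsto\sum_{x'}a(\cdot,x')f(x')\pi(x')$. Then $q$ is the operator $Q-\Pi$, where $\Pi$ is expectation under $\pi$. Its $R$th power is $Q^R-\Pi$, whose value at $(x_0,y)$ is $e(y)$.

*Levels of accuracy.* Put $\epsilon_i=N^{-10\cdot2^i}$. We define estimators $\hat q_i(x,x')$, with means $q_i(x,x')$, as follows.

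- Let $\hat q_0=0$.
- For $0<i<L$, use Lemma 7 with $d=2^i$.
- For $i=L$, compute $\pi(x')$ by summing the weights of all of the at most $N^k$ candidate sets. Draw $X'\sim Q(x,\cdot)$ and return $1\{X'=x'\}/\pi(x')-1$.

Then $|q_i-q|\le\epsilon_i$ for all $i$, and $q_L=q$. Also $|\hat q_i|\le N^{2^i}$, and $\hat q_i$ costs $N^{O(2^i)}$ operations.

Put $\Delta_i=q_i-q_{i-1}$. Then $q=\sum_{i=1}^L\Delta_i$ and $|\Delta_i|\le2\epsilon_{i-1}$. Lemma 8 gives an unbiased estimator $\hat\Delta_i$ of $\Delta_i$, with $|\hat\Delta_i|\le8\epsilon_{i-1}$ and expected cost $N^{O(2^i)}$.

*Expanding the product.* Expand the $R$th power of $\sum_i\Delta_i$ into words of length $R$ over $[L]$. In each word some letter occurs at least $r$ times. Classify the words by the least such letter $l$, and within class $l$ merge all letters greater than $l$ into one letter $*$. This gives
$$e(y)=\sum_{l=1}^L\ \sum_{w\in\mathcal W_l}(\Delta_{w_1}\cdots\Delta_{w_R})(x_0,y).\tag{10}$$
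Here $\mathcal W_l$ consists of the words over $[l]\cup\{*\}$ in which $l$ occurs at least $r$ times and each smaller letter occurs fewer than $r$ times. In the $l$th sum, $\Delta_*=q-q_l$. For $l=L$ this is zero, and we omit the words containing $*$.

*Estimating one word.* A *weighted move* for an operator $a$ from a state $x$ is a random pair $(X',V)$ with $E[Vf(X')]=(af)(x)$ for all $f$.

For $\Delta_i$, draw $X'\sim\pi$ and put $V=\hat\Delta_i(x,X')$. For $\Delta_*=Q-\Pi-q_l$, flip a fair coin. On heads, draw $X'\sim Q(x,\cdot)$ and put $V=2$. On tails, draw $X'\sim\pi$ and put $V=-2(1+\hat q_l(x,X'))$. Since $Q$ is reversible, exchanging the arguments of the estimators gives weighted moves for the adjoint operators. All weights are at most 4 in absolute value, and no level above $l$ is used.

Given $w\in\mathcal W_l$, choose a position holding $l$. Make weighted moves from $x_0$ through the letters before it. Make adjoint moves from $y$ backward through the letters after it. If these two runs end at $x'$ and $y'$, multiply all their weights by $\hat\Delta_l(x',y')$. The result is unbiased for the term of $w$ in (10), and is at most $4^R(8\epsilon_{l-1})^r$ in absolute value.

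*Estimating the sum.* Choose a uniform word of length $R$ over $[l]\cup\{*\}$. Let $Z_l$ be $(l+1)^R$ times its estimate if it lies in $\mathcal W_l$, and zero otherwise. Then $\sum_lEZ_l=e(y)$. Using $2^L\le N^2$, $4l+4\le2^{l+2}$ and $N\ge8$, we obtain
$$|Z_l|\le\big((4l+4)^L\,8\epsilon_{l-1}\big)^r\le\big(N^{2l+5-5\cdot2^l}\big)^r\le N^{-r2^l}.$$
The expected cost of $Z_l$ is at most $RN^{C2^l}$, for an absolute constant $C$ that does not depend on $r$.

Choose level $l$ with probability $\rho_l=2N^{-r2^l}$ and return $Z_l/\rho_l$. With the remaining probability return 0; the initial coin flip decides whether this happens. The result lies in $[-\frac12,\frac12]$ and has mean $e(y)$. The expected further cost is at most
$$\sum_{l\ge1}2rL\,N^{(C-r)2^l},$$
which is at most $N^{-c}$ when $r$ is a large enough constant. □

We can now state the sampler.

**Perfect sampler**

`Input:` $x_0$, $T$, $N$, $k$
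`Output:` $Y\sim\pi$

> **Repeat**
> &emsp;Run $P$ for $Rt$ steps from $x_0$, and call the result $Y$
> &emsp;Choose $J\ge0$ with $\Pr(J=j)=\frac13(\frac23)^j$
> &emsp;Generate independent copies $Z^{(1)},\ldots,Z^{(J)}$ of $Z(Y)$, calling the sampler recursively whenever a draw from $\pi$ is needed
> &emsp;Choose $U_1,\ldots,U_J$ independently and uniformly from $[0,1]$
> **Until** $U_j\le\frac12-Z^{(j)}$ for all $j\le J$
> **Return** $Y$

**Proof of Theorem 2.** Suppose first that the recursive calls are answered by an ideal source of draws from $\pi$. Given $Y=y$, a round accepts with probability
$$\sum_{j\ge0}\tfrac13\left(\tfrac23\right)^j\left(\tfrac12-e(y)\right)^j=\frac1{2(1+e(y))}.$$
Since $\Pr(Y=y)=\pi(y)(1+e(y))$, each round returns $y$ with probability $\pi(y)/2$. So the output has law $\pi$, and the expected number of rounds is 2.

The expected number of copies of $Z$ is then 4. By Lemma 9, the expected number of calls to the source is at most $4N^{-c}\le1/2$. The expected number of operations is $O(Rt)=O(T\ln N\ln^2k)$.

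We remove the ideal source by truncating the recursion, much as in the proof of recursive coupling from the past in [21]. Let $\mathcal A_D$ be the algorithm in which only calls at depth $D$ go to the ideal source. By induction on $D$, its output has law $\pi$. By Wald's identity, it makes at most $2^{-j}$ expected calls at depth $j\le D$. Its expected cost is therefore $O(Rt)$, uniformly in $D$.

The real algorithm agrees with $\mathcal A_D$ until a call at depth $D$ is made, and such a call has probability at most $2^{-D}$. Letting $D\to\infty$ shows that the real algorithm stops with probability 1 and has output law $\pi$. Monotone convergence gives the same bound on its expected cost. Finally, $\ln N=O(\ln(nT/b))$ by Lemmas 4 and 5. □

**Remark 10.** The constant $c$ in Lemma 9 is arbitrary. So the work inside the correction remains negligible even if each of its operations takes time polynomial in $n$. In that case the running time is governed by the runs of length $Rt$ from $x_0$.

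## 6. Matroids, matchings and spin glasses

A distribution on $k$-sets is *strongly log-concave* if its generating polynomial and all its nonzero partial derivatives, of every order, are log-concave on the positive orthant. Such a distribution satisfies (1) with all $\gamma_i=0$ [4], and its support is the set of bases of a matroid [9]. The uniform distribution on the bases of any matroid is an example [4].

**Corollary 11.** *Let $\pi$ be strongly log-concave on $k$-subsets of $[n]$, with $k\ge2$. Suppose that $\pi(x)/\pi(x')\le W$, for a known $W\ge1$, whenever $x,x'\in\Omega$ differ by one exchange. Then a perfect sample takes $O(k\ln(nW)\ln^2k)$ expected down-up steps.*

**Proof.** Let $S+v$ be independent. Every basis that contains $S$ but not $v$ can be turned into one containing $S+v$ by a single exchange. The resulting map is at most $n$-to-one. Hence $\mu(S+v)\ge\mu(S)/(1+nW)$. Apply Theorem 2(a) with $T=k$. □

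For matchings we need (2) with a bound that does not depend on the degrees. Degree-free spectral independence is due to Chen, Chen and Zhang [11]. We include a proof of the form that we use. The *activity* $\lambda$ gives a set $x$ the weight $\lambda^{|x|}$.

**Lemma 12.** *Draw a matching of a simple graph at activity $\lambda>0$, and let $m_e$ be the probability that it contains $e$. For all real $a_e$,*
$$\operatorname{Var}\Big(\sum_ea_e1_e\Big)\le\big(1+9\sqrt\lambda+9\lambda\big)\sum_em_ea_e^2 .$$

**Proof.** For a vertex $v$, let $1_v$ here indicate that $v$ is unmatched, and let $m_v$ be its mean. We first show that
$$\operatorname{Var}\Big(\sum_va_v1_v\Big)\le2\sum_vm_va_v^2\tag{11}$$
(compare [2]). The variance is half the expected squared difference of the sum between two independent matchings. The components of their symmetric difference can be swapped independently. A path with ends $u,v$ therefore contributes at most $2(a_u^2+a_v^2)$ to this squared difference, and a cycle contributes nothing. A vertex $v$ is an end with probability at most $2m_v$, which gives (11).

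*An extremal example.* Give coefficients to both edges and vertices. For the model on an induced subgraph $H$, put
$$F=\sum_ea_e1_e+\sum_va_v1_v,\qquad\alpha=\sum_em_ea_e^2,\qquad\sigma=\sum_vm_va_v^2,$$
$$\Psi_H=K\alpha+3\sigma-\operatorname{Var}F .$$
If $H$ has no edges, this quadratic form is nonnegative. Otherwise, let $K_H(\lambda)$ be the least $K$ that makes it nonnegative.

By (11), the form is positive definite in the vertex coefficients. So $K_H$ is the largest eigenvalue of a Schur complement, and is continuous in $\lambda$. The inequality $(x+y)^2\le3x^2+\frac32y^2$ and (11) give $K_H\le3|E(H)|$. As $\lambda\to0$ with $H$ fixed, the edge and vertex parts of $F$ have variances at most $(1+O(\lambda))\alpha$ and $O(\lambda)\sigma$. Hence $K_H\le1+O(\lambda)$.

Let $C$ be the supremum of $(K_H(\lambda)-1)/(\sqrt\lambda+\lambda)$ over all these $H$ and all $\lambda>0$. It suffices to prove $C\le9$, so assume $C>0$. By the preceding bounds the supremum is attained. Put $K=K(\lambda)=1+C(\sqrt\lambda+\lambda)$. Then all the forms are nonnegative, and $\Psi_H=0$ for some $H$, some $\lambda$ and some nonzero coefficient vector. Fix these.

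*First-order conditions.* Let $\bar F_H$ be the mean of $F$ on $H$. Differentiating $\Psi_H$ in the coefficients gives
$$\operatorname{Cov}(F,1_v)=3m_va_v,\qquad\operatorname{Cov}(F,1_e)=Km_ea_e .\tag{12}$$
Equivalently, $\bar F_{H-v}-\bar F_H=2a_v$, and $\bar F_{H-u-v}-\bar F_H=(K-1)a_e$ for $e=uv$.

By (11) and (12),
$$3\sigma=\operatorname{Cov}\Big(F,\sum_va_v1_v\Big)\le\sqrt{2\sigma(K\alpha+3\sigma)}.$$
Thus $3\sigma\le2K\alpha$, and in particular $\alpha>0$.

The size of the matching is $(|V(H)|-\sum_v1_v)/2$. So for a fixed statistic $Y$, we have $\lambda\,\partial_\lambda EY=-\frac12\sum_v\operatorname{Cov}(Y,1_v)$. Take
$$Y=K\sum_ea_e^21_e+3\sum_va_v^21_v-(F-\bar F_H)^2 .$$
Its mean is $\Psi_H=0$. By (12), its mean given that $v$ is unmatched is $\Psi_{H-v}-6a_v^2$. The derivative of $\Psi_H$ in $\lambda$ vanishes, and $\lambda K'\le K$. Hence
$$\sum_vm_v\Psi_{H-v}=2\lambda K'\alpha+6\sigma\le6K\alpha .\tag{13}$$

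*Second differences.* Put $\delta_{uv}=\bar F_{H-u-v}-\bar F_{H-u}-\bar F_{H-v}+\bar F_H$. Let $m'_u$ be the probability that $u$ is unmatched in $H-v$. The derivative of $\Psi_{H-v}$ in $a_u$ is $-2m'_u\delta_{uv}$. Adding $\delta_{uv}/3$ to every $a_u$ and using nonnegativity gives
$$\sum_{u\ne v}m'_u\delta_{uv}^2\le3\Psi_{H-v}.$$
For an edge $e=uv$ we have $m_e=\lambda m_vm'_u$. Since the graph is simple, (13) yields
$$\sum_em_e\delta_e^2\le9\lambda K\alpha .$$

Finally, $(K-1)a_e=\delta_e+2a_u+2a_v$. Multiply this by $\operatorname{Cov}(F,1_e)$ and sum over edges. Using (12) and $\sum_{e\ni v}1_e=1-1_v$, we get
$$K(K-1)\alpha=K\sum_em_ea_e\delta_e-6\sigma\le K\alpha\sqrt{9\lambda K}.$$
So $(K-1)^2\le9\lambda K$. This implies $K-1\le3\sqrt\lambda+9\lambda$, and therefore $C\le9$. □

**Corollary 13.** *Fix $\lambda>0$, and let $G$ be a simple graph with $m\ge2$ edges and no isolated vertices. With constants depending on $\lambda$, a perfect sample at activity $\lambda$ takes, in expectation,*

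1. *$O(n\ln^3n)$ independence queries, for the independent sets of a matroid on $n\ge2$ elements;*
2. *$O(m\ln^3m)$ time, for the matchings of $G$;*
3. *$O(m\ln^4m)$ time, for the forests of $G$;*
4. *$O(m\ln^5m)$ time, for the connected spanning subgraphs of $G$, if $G$ is connected.*

**Proof.** Consider first independent sets and matchings. Let $n$ be the size of the ground set and $\lambda_*=\max(\lambda,1/\lambda)$. Let $P$ be the Metropolis chain that holds with probability $1/2$ and otherwise proposes to toggle a uniform element. Then $\mathcal E_{\rm AD}\le2n\lambda_*\mathcal E$.

If $S+v\in\Omega$, then $v$ can be inserted into any member containing $S$ after deleting at most two elements outside $S$. This map is at most $(n+1)^2$-to-one, and it changes weights by a factor of at most $\lambda_*$. Also $\pi(x)\ge(2\lambda_*)^{-n}$. So $\pi$ is $b$-bounded with $b=1/(1+\lambda_*(n+1)^2)$.

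The generating polynomial of the independent sets of a matroid is log-concave on the positive orthant [5,9]. Applied to the contraction by $S$, this is (2) with $\eta=0$. For matchings, conditioning on $S$ deletes its vertices. Lemma 12 then gives (2) with $\eta(\theta)=9\sqrt{\theta\lambda}+9\theta\lambda$. In both cases $T=O(n)$, so Theorem 2(b) uses $O(n\ln^3n)$ steps.

A step needs one independence query for a matroid, and constant time for matchings. For forests it takes $O(\ln m)$ amortized time with dynamic trees [28]. The complements of connected spanning subgraphs are the independent sets of the cographic matroid, at activity $1/\lambda$. There a step takes $O(\ln^2m)$ amortized time with dynamic connectivity [20]. Remark 10 completes the proof. □

Our last example has interactions between all pairs of sites. The Sherrington–Kirkpatrick model with zero field is $\pi(x)\propto\exp(\frac12x^{\mathsf T}Jx)$ on $\{-1,1\}^n$. Here $J$ is symmetric with zero diagonal, and its entries above the diagonal are independent centered normal variables of variance $\beta^2/n$.

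**Corollary 14.** *Fix $0<\beta<1/4$. With probability tending to 1 over $J$, a perfect sample from this model takes $O(n\ln^3n)$ expected Glauber updates.*

**Proof.** Encode $x$ as the $n$-set $\{(v,x_v):v\in[n]\}$. For a set $B$ of $j\ge2$ sites, let $\rho_B$ be the difference between the extreme eigenvalues of the principal submatrix $J_B$. Apply the standard Gaussian estimate
$$\Pr\big(\|J_B\|>\beta n^{-1/2}(2\sqrt j+z)\big)\le2e^{-z^2/4}$$
and a union bound. For a fixed $\rho\in(4\beta,1)$, with probability tending to 1, all $B$ satisfy
$$\rho_B\le\rho,\qquad\rho_B=O\Big(\sqrt{(j/n)\ln(en/j)}\Big).$$

Eldan, Koehler and Zeitouni [15] proved that when $\rho_B<1$, the Ising model with interaction $J_B$ and any external field satisfies
$$(1-\rho_B)\operatorname{Var}f\le\sum_{v\in B}E\operatorname{Var}(f\mid x_{B-v}).$$
Applied to sums of single-site functions, this gives (1) with constant $\rho_B/((1-\rho_B)(j-1))$ when the sites outside $B$ are fixed. We may therefore take
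$$\gamma_{n-j}=O\Big(\sqrt{\ln(en/j)/(jn)}\Big).$$
These numbers tend to zero uniformly and have bounded sum, so $T=O(n)$.

It remains to bound the marginals. The spins have mean zero and $\|J\|<1$. The same inequality with $B=[n]$ thus gives $E(JX)_v^2\le1/(1-\rho)$. For any nonempty set $S$ of sites, it follows that $\sum_{v\in S}|(JX)_v|\le2|S|/\sqrt{1-\rho}$ with probability at least $1/2$. On that event, resetting the spins in $S$ to prescribed values changes $\frac12X^{\mathsf T}JX$ by $O(|S|)$. Resetting is at most $2^{|S|}$-to-one, so $\pi$ is $b$-bounded for a constant $b$. Now apply Theorem 2(a). □

## 7. Conclusions

For distributions with polynomially bounded marginals, the local conditions (1) and (2) give a perfect sampler within a polylogarithmic factor of the relaxation bound that they prove. For this class of chains, that answers the question in [21] without constructing a coupling.

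The method has costs that coupling from the past does not. A valid bound $T$ must be known in advance. The constants are large, and the rarest branch of the correction takes exponential time and space. The running time also follows the local-to-global bound, which can be far above the true relaxation time.

Two questions remain. The first is whether the dependence on the marginals can be removed for all strongly log-concave distributions. The second is which other proofs of rapid mixing, such as canonical paths, imply visibility. Sections 4 and 5 apply to any visible chain whose test functions can be evaluated and whose stationary probabilities can be computed in $N^{O(k)}$ operations.
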